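# THE EXISTENCE OF REAL SOLUTIONS TO ADDITIVE INVERSE EIGENVALUE PROBLEMS WITH A MULTIPLE EIGENVALUE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when the diagonal of a real symmetric matrix of order $n$ can be changed so as to produce an eigenvalue of multiplicity $t$, anywhere in the spectrum. The classical count of equations gives the condition $n\ge t(t+1)/2$, which is correct for almost all matrices if complex diagonals are allowed. We show that for real diagonals it fails for every $t\ge3$: if $t\le n\le 2t^2/3$, there is an open set of matrices for which no real diagonal brings $t$ eigenvalues within a fixed distance of each other. We also show that almost every matrix has a real solution once $n\ge 2^{(2+o(1))\sqrt{t\log_2 t}}$, whereas the elementary argument needs $n\ge 2^t-1$. The first result is proved with sums of Cauchy matrices and the second with complex bordism. Whether a polynomial in $t$ suffices is left open.

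## §1. INTRODUCTION

Let $A_0$ be a real symmetric $n\times n$ matrix, and consider the family

$$A_0+D,\qquad D=\mathrm{diag}(d_1,\dots,d_n).$$

We are concerned with the following additive inverse eigenvalue problem.

PROBLEM 1. *Given $A_0$ and an integer $t$, find a real diagonal matrix $D$ such that $A_0+D$ has an eigenvalue of multiplicity at least $t$.*

After a shift the eigenvalue is zero, so this is also the *problem of communality*: reduce the rank of $A_0$ to $n-t$ by changing its diagonal. No sign condition is imposed on $D$ or on $A_0+D$.

A zero eigenvalue of multiplicity $t$ imposes $t(t+1)/2$ equations, which suggests the condition

$$n\ge \frac{t(t+1)}2. \tag{1.1}$$

This count goes back to Ledermann (1937). Friedland, Nocedal and Overton (1985) made it the basis of their formulation of inverse problems with multiple eigenvalues, and gave methods which converge quadratically near a nondegenerate real solution. They assume that such a solution exists. Our subject is that assumption.

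Let $L(n)$ be the largest $t$ satisfying (1.1), so that $L(n)=\sqrt{2n}+O(1)$. Let $\tau(n)$ be the largest $t$ for which Problem 1 is solvable for almost all $A_0$. If $D$ could be complex these two numbers would be equal. We shall prove that

$$\Big(\frac18-o(1)\Big)\frac{(\log_2 n)^2}{\log_2\log_2 n}\;\le\;\tau(n)\;\le\;\sqrt{\frac{3n-1}{2}}. \tag{1.2}$$

The upper bound shows that $L(n)-\tau(n)$ has order $\sqrt n$, the largest order it could have. The matrices we construct show that (1.1) is insufficient for every $t\ge3$, and that for infinitely many $t$ more than $3t^2/4$ parameters are needed. The lower bound shows that subexponentially many parameters are enough; it holds also for nonsymmetric matrices. We do not determine the order of $\tau(n)$ itself.

The plan is this. In §1.1 we describe earlier work. In §2 we eliminate $D$ and obtain a problem on a compact set. The upper bound in (1.2) is proved in §3 and the lower bound in §4; these two sections are independent of each other. Examples are given in §5.

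### §1.1 Earlier Work.

Shapiro (1982) proved that (1.1) is necessary for almost all $A_0$. In factor analysis one usually requires $A_0+D$ to be positive semi-definite, and then (1.1) is far from sufficient; see Guttman (1958). For instance, if all off-diagonal entries are negative, the smallest eigenvalue is simple by the Perron–Frobenius theorem. This says nothing about interior eigenvalues. The case $n=6$, $t=3$ was studied by Wilson and Worcester (1939). It reduces to a quadratic equation, whose roots need not be real, and we claim no novelty for that case. We know of no earlier proof that $L(n)-\tau(n)$ is unbounded.

In the terminology of Bernstein, Blekherman and Sinn (2020), $n-\tau(n)$ is the largest *typical rank* of a symmetric matrix with unspecified diagonal. Bernstein, Blekherman and Lee (2021) obtain large typical ranks for other patterns from fully specified definite principal blocks. Here there are no such blocks.

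For nonsymmetric matrices with unspecified diagonal, Dressler and Krone (2020) showed that the corank attainable over the reals is unbounded, by a recursion which gives a bound of logarithmic order. For an analogous problem over the field of two elements, Ascoli et al. (2026) proved that $n\ge2^t-1$ suffices, and conjectured a polynomial bound. Lemma 4.1 is the real counterpart of their bound, and Theorem 4.2 goes beyond it.

Our tools have the following sources. Commutators of low rank are the subject of displacement theory; see Kailath, Kung and Morf (1979). Matrix equations with a right-hand side of rank one are used to restrict multiplicities in the theory of Calogero systems (Kazhdan, Kostant and Sternberg (1978)) and of Hankel operators (Megretskii, Peller and Treil (1995)). Topology was used to force multiple eigenvalues by Friedland, Robbin and Sylvester (1984). The method of §4 is modeled on the work of Astey (1980) and Davis (1984) on products of two projective spaces. For many factors we rely on the solution of the Conner–Floyd conjecture, which is stated in §4.2.

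### §1.2 Notation and Definitions.

Matrices and vector spaces are real unless we say otherwise, and logarithms are to base 2. The *corank* of a square matrix is the dimension of its null space, and

$$m(A)=\max\{\mathrm{corank}(A+D): D \text{ real diagonal}\}.$$

*Almost all* means all outside a proper algebraic subset. The set where $m(A)\ge t$ is semialgebraic, so it contains almost all matrices if and only if it is dense.

The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_n$. We write $e$ for the vector of ones, $u\circ v$ for the componentwise product, and $[Y,A]=YA-AY$. Subspaces converge if they have convergent orthonormal bases.

Given a nondegenerate skew form on $\mathbf R^{2r}$, a subspace on which the form vanishes is *isotropic*, and is *Lagrangian* if its dimension is $r$. Every isotropic subspace lies in a Lagrangian one, and every Lagrangian subspace has a Lagrangian complement.

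## §2. ELIMINATION OF THE PARAMETERS

We first recall why (1.1) is the right count over $\mathbf C$. The symmetric matrices of corank $t$ form a manifold of codimension $t(t+1)/2$, so (1.1) is necessary for almost all $A_0$. If the columns of $U$ are a basis of the null space of such a matrix $B$, the tangent space at $B$ is $\{E:U^TEU=0\}$. When (1.1) holds we can choose $U$ so that its rows include all sums of two, possibly equal, unit coordinate vectors. Then $D\mapsto U^TDU$ is onto, and $(B,D)\mapsto B-D$ is a submersion at this point. Its complex image therefore contains almost all complex symmetric matrices. Over $\mathbf R$ the argument gives only an open set.

To study the real problem we must allow entries of $D$ to tend to infinity. Let $E$ be a vector space with linear maps $\pi_1,\dots,\pi_n:E\to\mathbf R^2$. Call a subspace $K\subset E$ *admissible* if every $\pi_i$ has rank at most one on $K$. For a square matrix $A$ we take $E=\mathbf R^n$ and $\pi_iu=(u_i,(Au)_i)$. Thus $K$ is admissible for $A$ when

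$$u\circ Av=v\circ Au\qquad (u,v\in K). \tag{2.1}$$

If $A$ is symmetric this is the same as

$$u^T[Y,A]v=0\qquad(u,v\in K,\ Y\text{ diagonal}). \tag{2.2}$$

Let $\mu(A)$ be the largest dimension of a subspace admissible for $A$.

LEMMA 2.1. *We have $\mu(A)\ge t$ if and only if $A$ is a limit of matrices $A'$ with $m(A')\ge t$. If $A$ is symmetric, the matrices $A'$ can be taken symmetric.*

PROOF: The null space of $A'+D$ is admissible for $A'$, and (2.1) is preserved under limits. This proves one direction.

Conversely, let $K$ be admissible for $A$ and of dimension $t$. Let $P$ be the coordinate projection onto those indices $i$ for which $u_i=0$ for all $u\in K$. For each other index there is a $d_i$ with $(Au)_i=-d_iu_i$ on $K$. For small $\delta\ne0$ put

$$A'=A(I+\delta PA)^{-1},\qquad u'=(I+\delta PA)u,$$

and set $d_i=-1/\delta$ for the indices belonging to $P$. Since $A'u'=Au$, we have $(A'+D)u'=0$ for every $u\in K$. Finally, $A'=A-\delta APA+\delta^2APAPA-\cdots$ tends to $A$ as $\delta\to0$, and is symmetric if $A$ is. ∎

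It follows that

$$\tau(n)=\min\{\mu(A):A\text{ symmetric of order }n\}. \tag{2.3}$$

LEMMA 2.2. *Let $A$ be symmetric and $\mu(A)<t\le n$. Then there exist $\gamma>0$ and a neighborhood $\mathcal U$ of $A$ among the symmetric matrices such that*

$$\lambda_{i+t-1}(A_0+D)-\lambda_i(A_0+D)\ge\gamma \tag{2.4}$$

*for all $A_0\in\mathcal U$, all real diagonal $D$, and $1\le i\le n-t+1$.*

PROOF: Otherwise there are $A^\nu\to A$ and $D^\nu$ such that $t$ eigenvalues of $A^\nu+D^\nu$ lie in an interval whose length tends to zero. For corresponding orthonormal eigenvectors,

$$q_k\circ A^\nu q_l-q_l\circ A^\nu q_k=(\lambda_l-\lambda_k)\,q_k\circ q_l\to0 .$$

Along a subsequence these vectors converge to a basis of a $t$-dimensional subspace admissible for $A$, which is a contradiction. ∎

## §3. NONEXISTENCE OF REAL SOLUTIONS

We will construct a matrix with small $\mu$ in stages. Each stage roughly halves $\mu$, apart from an additive term which doubles from one stage to the next.

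Let $Y=\mathrm{diag}(y_i)$ have distinct positive entries. The Cauchy matrix $C=C(Y)$, with entries $1/(y_i+y_k)$, is positive definite, because

$$u^TCu=\int_0^\infty\Big(\sum_i u_i\exp(-y_is)\Big)^2ds .$$

It satisfies $YC+CY=ee^T$, or equivalently

$$2CY=ee^T-[Y,C]. \tag{3.1}$$

LEMMA 3.1. *We have $\mu(C(Y))\le (n+1)/2$.*

PROOF: Let $K$ be admissible and let $W=\{v\in K:e^Tv=0\}$. By (2.2) and (3.1), $K$ and $YW$ are orthogonal in the inner product defined by $C$. Hence $2\dim K-1\le n$. ∎

The next lemma is the main step.

LEMMA 3.2. *Let $A$ be symmetric, let $Y$ be as above, and suppose that*

$$[Y,A]=VJV^T, \tag{3.2}$$

*where $J$ is a nonsingular skew-symmetric matrix of order $2r$ and $e$ is a column of $V$. Then for all sufficiently small $\epsilon>0$,*

$$\mu\big(A+\epsilon C(Y)\big)\le\tfrac12\mu(A)+r .$$

PROOF: Put $t=\lfloor\mu(A)/2\rfloor+r+1$. If the assertion is false, there are positive $\epsilon_\nu\to0$ and $t$-dimensional subspaces $K^\nu$ admissible for $A+\epsilon_\nu C$. We may assume that $K^\nu\to K$. Then $K$ is admissible for $A$, so by (2.2) and (3.2) the subspace $V^TK$ is isotropic for $J$. Choose a Lagrangian subspace $\Lambda\subset\mathbf R^{2r}$ with

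$$\Lambda\cap V^TK=\{0\}.$$

The condition $V^Tu\in\Lambda$ consists of $r$ linear equations. It therefore holds on a subspace $W^\nu\subset K^\nu$ of dimension $t-r$. For $u,v\in W^\nu$,

$$0=u^T[Y,A+\epsilon_\nu C]v=(V^Tu)^TJ(V^Tv)+\epsilon_\nu u^T[Y,C]v .$$

The first term on the right is zero because $\Lambda$ is Lagrangian. Thus $u^T[Y,C]v=0$ on $W^\nu$.

Pass to a subsequence for which $W^\nu\to W$. Then $W\subset K$, and $V^TW\subset\Lambda\cap V^TK=\{0\}$. Consequently, for $u,v\in W$,

$$u^T[Y,C]v=0,\qquad e^Tv=0,\qquad AYv=YAv. \tag{3.3}$$

By (3.1) and the first two relations, $W$ and $YW$ are orthogonal with respect to $C$. Since $C$ is positive definite and $Y$ is nonsingular,

$$\dim(W+YW)=2(t-r)>\mu(A).$$

By the third relation, for $u,v\in W$ and $a,b\in\{0,1\}$,

$$Y^au\circ AY^bv-Y^bv\circ AY^au=Y^{a+b}(u\circ Av-v\circ Au)=0 .$$

So $W+YW$ is admissible for $A$, which contradicts the definition of $\mu(A)$. ∎

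The perturbation destroys the relation (3.2) for $Y$. However, a relation of the same kind holds for $Y^2$, and this allows us to repeat the step.

For $t\ge2$, let $M$ be the power of two with $t\le M<2t$, and define

$$N(t)=Mt-\frac{M^2-1}{3}=\frac{2t^2+1+(M-t)(2t-M)}{3}. \tag{3.4}$$

Then $N(t)\ge(2t^2+1)/3$ for every $t$. Moreover $N(t)=(3t^2+1)/4$ when $3t=2M\pm1$, that is, for $t=3,5,11,21,43,\dots$

THEOREM 3.1. *Let $2\le t\le n<N(t)$. Then there exist $\gamma>0$ and a nonempty open set $\mathcal U$ of symmetric matrices of order $n$ such that (2.4) holds for all $A_0\in\mathcal U$, all real diagonal $D$ and all $i$. In particular, Problem 1 has no solution for any $A_0\in\mathcal U$. The matrices in $\mathcal U$ can be taken positive definite with positive entries.*

PROOF: Fix $X=\mathrm{diag}(x_i)$ with distinct positive entries, and let

$$B_j=\sum_{l=0}^{j-1}\epsilon_l\,C\big(X^{2^l}\big),\qquad \epsilon_0=1, \tag{3.5}$$

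where the positive numbers $\epsilon_1,\epsilon_2,\dots$ will be chosen in turn.

We verify (3.2) for $A=B_j$ and $Y=X^h$, where $h=2^j$ and $j\ge1$. If $q=2^l$ with $l<j$, then $h/q$ is even and

$$\frac{x^h-z^h}{x^q+z^q}=\sum_{k=0}^{h/q-1}(-1)^k x^{h-q-kq}z^{kq}.$$

This polynomial is antisymmetric and homogeneous of degree $h-q$. Hence the $(i,k)$ entry of $[X^h,B_j]$ has the form

$$\sum_{a,b=0}^{h-1}J_{ab}\,x_i^ax_k^b$$

with $J$ skew-symmetric. We have $J_{ab}=0$ for $a+b>h-1$. On the antidiagonal $a+b=h-1$ only $q=1$ contributes, and $J_{ab}=(-1)^b$. So $J$ is nonsingular, and (3.2) holds with $V=[e,Xe,\dots,X^{h-1}e]$ and $2r=2^j$.

Put $B_0=0$, so that $\mu(B_0)=n$. By Lemma 3.1 for $j=0$, and by Lemma 3.2 with $\epsilon_j$ small for $j\ge1$,

$$\mu(B_{j+1})\le\tfrac12\big(\mu(B_j)+2^j\big). \tag{3.6}$$

Multiplying by $2^{j+1}$ and summing, we obtain

$$2^j\mu(B_j)\le n+\frac{4^j-1}{3}.$$

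Take $2^j=M$. Since $n<N(t)$, the right-hand side is less than $Mt$, so $\mu(B_j)<t$. The matrix $B_j$ is positive definite with positive entries, and Lemma 2.2 completes the proof. ∎

Since $t(t+1)/2\le2t^2/3$ for $t\ge3$, the theorem applies to every square case of (1.1) from $n=6$ on. By (2.4), the eigenvalue residual of any method which keeps $D$ real is then bounded away from zero. This holds whatever the starting point, the target value, or its position in the spectrum.

The same matrices serve for the multiplicative inverse problem. If $\Delta$ is positive diagonal and $\lambda$ is a $t$-fold eigenvalue of $\Delta A_0$, then $A_0-\lambda\Delta^{-1}$ has corank $t$. Also $m(\Delta A\Delta)=m(A)$, so Problem 1 is unsolvable on an open set of correlation matrices with positive entries.

COROLLARY 3.1. *For all $n$ we have $\tau(n)\le\sqrt{(3n-1)/2}$. The number of values which $m(A)$ takes on nonempty open sets of symmetric matrices lies between $0.189\sqrt n-\frac12$ and $\sqrt{2n}$.*

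PROOF: If $t>\sqrt{(3n-1)/2}$, then $t\ge2$ and $n<(2t^2+1)/3\le N(t)$. So $\tau(n)<t$, by Theorem 3.1 if $t\le n$ and trivially otherwise.

The typical ranks of a symmetric completion problem form an interval of integers whose least element is the generic complex rank (Bernstein, Blekherman and Sinn (2020), Proposition 6.1). The values in question are therefore $\tau(n),\dots,L(n)$. Now use $\sqrt{2n}-\frac32<L(n)\le\sqrt{2n}$ and $1\le\tau(n)\le\sqrt{3n/2}$. ∎

## §4. EXISTENCE OF REAL SOLUTIONS

We will build admissible subspaces by deflation. At each stage we find vectors which are annihilated by many of the maps $\pi_i$, so that the corresponding parameters remain free for later stages.

### §4.1 One Vector at a Time.

LEMMA 4.1. *If $n\ge2^t-1$, then $\tau(n)\ge t$.*

PROOF: Give $(\mathbf R^2)^n$ the skew form which is the sum of the determinants on the factors. For symmetric $A$, the vectors $(\pi_1u,\dots,\pi_nu)$ form a Lagrangian subspace. By (2.3), it suffices to show that every Lagrangian $E\subset(\mathbf R^2)^n$ has a $t$-dimensional subspace admissible for the projections onto the factors. The case $t=0$ is trivial.

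Let $n'=2^{t-1}-1$. Since $n>2n'$, some nonzero $v\in E$ has its last $n'$ components zero. In each of the other factors choose a line containing the component of $v$, and let $\Lambda$ be the sum of these lines. Its skew-orthogonal complement satisfies

$$\dim(E\cap\Lambda^\perp)=n'+\dim(E\cap\Lambda).$$

The projection of $E\cap\Lambda^\perp$ onto the last $n'$ factors has kernel $E\cap\Lambda$, which contains $v$. Its image is isotropic of dimension $n'$, and so by induction contains an admissible subspace of dimension $t-1$. The preimage of this subspace is admissible and has dimension at least $t$. ∎

In this argument $p$ vectors cost a factor $2^p$ in $n$. We will show that, when $n$ is large, they can be found simultaneously at the cost of a factor $2p+1$.

### §4.2 Preliminaries on Complex Bordism.

For the standard facts used here see Adams (1974). Let $\Omega$ be the complex bordism ring. A real vector bundle with a stably complex structure has an Euler class in complex cobordism. This class is multiplicative, and it vanishes if the bundle has a section without zeros. The Euler class of a tensor product of complex line bundles is given by the formal group law $y+_Fy'=y+y'+\cdots$. Write

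$$[2](x)=x+_Fx=2x+\cdots\in\Omega[[x]].$$

Fix $p\ge2$, and let $v\in\Omega$ be the coefficient of $x^{2^p}$ in $[2](x)$. Let $\xi_1,\dots,\xi_p$ be the tautological real line bundles over $\mathcal B=(\mathbf{RP}^\infty)^p$. Let $\eta_k=\xi_k\otimes\mathbf C$, and let $y_k$ be its Euler class. For $I=(i_1,\dots,i_p)$, let $Z_I\in MU_*(\mathcal B)$ be the class of

$$\mathbf{RP}^{2i_1+1}\times\dots\times\mathbf{RP}^{2i_p+1}$$

with its usual stably complex structure. Cap product with $y_k$ lowers $i_k$ by one, and gives zero if $i_k=0$. Thus the $\Omega$-span $\mathcal M$ of the $Z_I$ is a module over $\Gamma=\Omega[[y_1,\dots,y_p]]$. *Degree* will always mean degree in the $y_k$.

We need one deep result, the Conner–Floyd conjecture. It was proved by Ravenel and Wilson (1980) and by Mitchell (1984); for the prime 2 see also Johnson and Wilson (1985) and the appendix to that paper.

*In Brown–Peterson homology at the prime 2, the annihilator of the toral class $Z_0$ is the ideal $(2,v_1,\dots,v_{p-1})$.*

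The quotient by this ideal is $\mathbf F_2[v_p,v_{p+1},\dots]$, and $v$ maps to $v_p$. Consequently

$$c\,v^aZ_0\ne0\qquad\text{for all odd integers $c$ and all } a\ge0. \tag{4.1}$$

For $\chi\subset\{1,\dots,p\}$ put $y_\chi=\sum_{k\in\chi}y_k$. The next lemma is a form of the relation defining the level structures of Drinfeld (1974). It allows us to trade a factor 2 for a bounded increase in degree.

LEMMA 4.2. *There is a series*

$$f=-v\prod_{\chi\ne\emptyset}y_\chi+(\text{terms of degree at least }2^p)$$

*in $\Gamma$ which acts on $\mathcal M$ as multiplication by 2.*

PROOF: Consider the $\Gamma$-module of $\Omega$-linear functionals on $\Gamma$ which vanish on some power of the ideal $(y_1,\dots,y_p)$. It maps onto $\mathcal M$, the functional "coefficient of $y^I$" going to $Z_I$. Each $y_k$ acts surjectively on this module. So does any series without constant term in which some $y_k$ has coefficient $\pm1$, since such a series can replace $y_k$ as a variable. Hence these series act surjectively on $\mathcal M$. If $w$ is one of them and $rw$ annihilates $\mathcal M$, it follows that $r$ annihilates $\mathcal M$.

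List as $w_0=0,w_1,\dots,w_{2^p-1}$ the formal sums, with respect to $+_F$, of the subsets of $\{y_1,\dots,y_p\}$. Their linear parts are the $y_\chi$. Each is the Euler class of a line bundle with trivial square, so $[2](w_j)$ annihilates $\mathcal M$. Successive division by $x-w_j$ in $\Gamma[[x]]$ gives Newton's interpolation formula

$$[2](x)=\sum_{j<2^p}r_j\prod_{l<j}(x-w_l)+U(x)\prod_{l<2^p}(x-w_l),\qquad r_j\in\Gamma. \tag{4.2}$$

Substitute $x=w_0,w_1,\dots$ in turn. Each difference $w_j-w_l$ with $l<j$ acts surjectively, so by induction every $r_j$ annihilates $\mathcal M$. Comparing coefficients of $x$ in (4.2), we find that 2 acts as

$$f=-U(0)\prod_{l\ge1}w_l.$$

Setting all $y_k=0$ in (4.2) shows that the constant term of $U(0)$ is $v$. ∎

### §4.3 Several Vectors at a Time.

THEOREM 4.1. *Let $p\ge2$, let $Q\ge p4^p$ be a power of two, and let $s=2pQ$. If*

$$\dim E\ge s-2Q+2p2^p, \tag{4.3}$$

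*then for any linear maps $\pi_1,\dots,\pi_s:E\to\mathbf R^2$ there is an admissible subspace of dimension $p$.*

Each map imposes $p-1$ conditions on the subspace, so a count of equations asks for $\dim E\ge s-2Q+p$. Thus (4.3) exceeds the count by an amount independent of $Q$.

PROOF: Put $g=pQ=s/2$, and let $2^a$ be the exact power of two dividing $g!/(Q!)^p$. By Legendre's formula, $a$ is $p$ minus the sum of the binary digits of $p$, so $a\le p-1$. Define

$$b=a(2^p-1)+\frac{p(p-1)}2,\qquad d=g+1-Q+b .$$

Then $b\le p2^p-2$. It follows that

$$2^ab<Q \tag{4.4}$$

and that $2d+2\le\dim E$. We may assume that $E=\mathbf R^{2d+2}$. Write $P_d=(\mathbf{RP}^{2d+1})^p$ and $Z=Z_{(d,\dots,d)}$.

Part I (the equations as a section of a bundle):

Let $T=(\mathbf{RP}^1)^s$ be the torus of $s$-tuples of lines $\ell_i\subset\mathbf R^2$, and let $H_i$ be the line bundle over $T$ with fiber $\mathbf R^2/\ell_i$. On $T\times P_d$ consider the equations

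$$\pi_iu_k\in\ell_i\quad(\text{all } i,k),\qquad u_k^Tu_l=0\quad(k<l). \tag{4.5}$$

Any solution spans an admissible subspace of dimension $p$. The equations say that certain sections of the bundles $H_i\otimes\xi_k$ and $\xi_k\otimes\xi_l$ vanish. Put

$$H=H_1\oplus\dots\oplus H_s\oplus(H_1\otimes\dots\otimes H_s)\oplus\mathbf R .$$

If (4.5) has no solution, then, adding zero components, we obtain a section without zeros of

$$\mathcal E=\bigoplus_k(H\otimes\xi_k)\;\oplus\;\bigoplus_{k<l}(\eta_k\otimes\eta_l).$$

The last two summands of $H$ were added to make $\mathcal E$ stably complex, as we now show. In $KO(T)$ put $\alpha_i=H_i-1$. The groups $\widetilde{KO}(S^j)$ for $j=1,2,3$ are $\mathbf Z/2$, $\mathbf Z/2$ and $0$. So $2\alpha_i=0$, and products of three distinct $\alpha_i$ vanish. For $i<j$, the product $\alpha_i\alpha_j$ is pulled back from $S^1\wedge S^1=S^2$ and has nonzero second Stiefel–Whitney class. It therefore equals $L_{ij}-2$, where $L_{ij}$ is the pullback of the complex Hopf bundle, regarded as a real bundle. Hence

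$$H-(2g+2)=\sum_i\alpha_i+\prod_i(1+\alpha_i)-1=\sum_{i<j}(L_{ij}-2).$$

So for suitable $\kappa,\kappa'\ge0$ there is an isomorphism of real bundles

$$H\oplus\mathbf C^{\kappa}\cong\mathbf C^{\kappa'}\oplus\bigoplus_{i<j}L_{ij},\qquad \kappa'+\binom s2=g+1+\kappa .$$

Tensoring with $\xi_k$ gives

$$(H\otimes\xi_k)\oplus\kappa\eta_k\cong\kappa'\eta_k\oplus\bigoplus_{i<j}(L_{ij}\otimes\eta_k). \tag{4.6}$$

This defines a stably complex structure on $\mathcal E$ over $T\times P_{d+\kappa}$, and by restriction over $T\times P_d$. Cap its Euler class with the fundamental class of $T\times P_d$, and let $\zeta\in MU_*(\mathcal B)$ be the image under the projection. It suffices to prove that $\zeta\neq0$.

Part II (computation of $\zeta$):

Let $\sigma_i\in MU^1(T)$ be the generator belonging to the $i^{th}$ circle. Then $\sigma_i^2=0$, and with a suitable orientation of $S^2$ the Euler class of $L_{ij}$ is $\sigma_i\sigma_j$. Hence

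$$y_k+_F\sigma_i\sigma_j=y_k+\sigma_i\sigma_j\varphi(y_k),$$

where $\varphi$ is a power series with $\varphi(0)=1$. Put $z_k=y_k/\varphi(y_k)$. Since $(\sigma_i\sigma_j)^2=0$, the product over $k$ of the Euler classes of the bundles (4.6) is

$$(y_1\cdots y_p)^{g+1+\kappa}\prod_{i<j}\Big(1+\sigma_i\sigma_j\sum_k\frac1{z_k}\Big). \tag{4.7}$$

This expression is to be expanded formally; no negative powers remain.

On capping with the fundamental class of $T$ and projecting, only the coefficient of $\sigma_1\cdots\sigma_s$ survives, because a circle bounds. In the product over $i<j$, this coefficient is $(\sum_k1/z_k)^g$ times a sum of signs, one for each perfect matching of $\{1,\dots,s\}$. The number of these matchings is odd.

The submanifold $P_d\subset P_{d+\kappa}$ is dual to $(y_1\cdots y_p)^\kappa$. This is exactly the factor contributed by the summands $\kappa\eta_k$ on the left of (4.6). We can therefore compute $\zeta$ by using (4.7) on $T\times P_{d+\kappa}$. The result is

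$$\zeta=c\,G\,(y_1\cdots y_p)^{g+1}\Big(\sum_k\frac1{z_k}\Big)^gZ,\qquad G=\prod_{k<l}(y_k+_Fy_l),$$

with $c$ odd. Each $y_k/z_k$ is a unit of $\Gamma$. So $\zeta$ is a unit multiple of

$$\zeta'=c\,G\sum_{g_1+\dots+g_p=g}\binom{g}{g_1,\dots,g_p}\prod_kz_k^{\,g+1-g_k}\;Z. \tag{4.8}$$

Part III (proof that $\zeta'\ne0$):

The class $Z$ is annihilated by each $z_k^{d+1}$ and by all monomials of degree greater than $pd$. A homogeneous polynomial of degree $pd$ sends $Z$ to its coefficient of $(y_1\cdots y_p)^d$ times $Z_0$.

The integer polynomial

$$\Phi=\Big(\prod_{\chi\ne\emptyset}y_\chi\Big)^a\prod_{k<l}(y_k+y_l)$$

is homogeneous of degree $b$ and is nonzero modulo 2. Choose a monomial $\prod y_k^{\beta_k}$ which has an odd coefficient in $\Phi$, and multiply (4.8) by

$$w=\prod_k y_k^{\,b-\beta_k}.$$

The products of the $z_k$ in (4.8) all begin in degree $p(d-b)$, and $w$ has degree $pb-b$. Including $G$, every term now begins in degree

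$$pd-b+\frac{p(p-1)}2=pd-a(2^p-1).$$

By Lemma 4.2, each factor 2 may be replaced by $f$, which raises the degree by $2^p-1$. Thus a term contributes nothing if its multinomial coefficient is divisible by $2^{a+1}$.

Consider a term other than the one with $g_1=\dots=g_p=Q$. Then some $g_k<Q$. If $g_k<Q-b$, the exponent of $z_k$ exceeds $d$, and the term annihilates $Z$. Otherwise $g_k=Q-j$ with $1\le j\le b<Q$, so the largest power of two dividing $g_k$ is at most $b$. Now $g_k$ times the multinomial coefficient is divisible by $g$, and hence by $Q$. By (4.4) the coefficient is divisible by $2^{a+1}$, and again the term contributes nothing.

The remaining term has as its coefficient $2^a$ times an odd number. Replace $2^a$ by $f^a$. The part of degree $pd$ is then an odd multiple of

$$v^a\,\Phi\prod_ky_k^{\,d-\beta_k}.$$

By the choice of $\beta$, it follows that $w\zeta'$ is an odd multiple of $v^aZ_0$. This is nonzero by (4.1), so $\zeta'\ne0$. ∎

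THEOREM 4.2. *Let $p\ge2$, $1\le t\le4^p$, and*

$$n\ge 2p\,4^p\,(4p)^{\lceil t/p\rceil}. \tag{4.9}$$

*Then $\mu(A)\ge t$ for every real matrix $A$ of order $n$. Consequently Problem 1 is solvable for almost all symmetric $A_0$, and $m(A)\ge t$ for almost all real matrices $A$.*

PROOF: Let $Q_0$ be the least power of two with $Q_0\ge p4^p$, and let $\rho$ be the least power of two with $\rho\ge2p+1$. Then $Q_0<2p4^p$ and $\rho\le4p$. We prove the following by induction on $j$: if $E$ has $n$ linear maps $\pi_i$ to $\mathbf R^2$, and for some $k\ge0$

$$n\ge Q_0\rho^j,\qquad \dim E\ge n-k,\qquad k+(j-1)p\le4^p,$$

then $E$ has an admissible subspace of dimension $jp$.

The case $j=0$ is trivial. For $j\ge1$ put $Q=Q_0\rho^{j-1}$ and $s=2pQ$, so that $n\ge s+Q$. Divide the indices into a set $S$ of size $s$, a set $R$ of size $Q$, and a remainder $S'$. Choose lines $\ell_i\subset\mathbf R^2$ arbitrarily for $i\in S'$, and define

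$$E_1=\{u\in E:\ \pi_iu=0\ \ (i\in R),\quad \pi_iu\in\ell_i\ \ (i\in S')\}.$$

Since $Q-k\ge(p-1)4^p\ge2p2^p$, we have

$$\dim E_1\ge s-Q-k\ge s-2Q+2p2^p .$$

Theorem 4.1 gives a subspace $K_1\subset E_1$ of dimension $p$, and lines $\ell_i\supset\pi_iK_1$ for $i\in S$.

The space $E_2=\{u\in E:\pi_iu\in\ell_i\ (i\notin R)\}$ contains $K_1$ and has dimension at least $Q-k$. Let $E'$ be a complement of $K_1$ in $E_2$. The induction hypothesis applies to $E'$ and the $Q$ maps indexed by $R$, with $k+p$ in place of $k$. It gives a subspace $K'\subset E'$ of dimension $(j-1)p$ which is admissible for these maps. They vanish on $K_1$, while every other $\pi_i$ sends $E_2$ into $\ell_i$. So $K_1\oplus K'$ is admissible, and the induction is complete.

Now take $E=\mathbf R^n$, $k=0$ and $j=\lceil t/p\rceil$. This gives $\mu(A)\ge t$, and the other assertions follow from Lemma 2.1. ∎

COROLLARY 4.1. *As $t\to\infty$, the conclusions of Theorem 4.2 hold for*

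$$n\ge2^{(2+o(1))\sqrt{t\log t}}.$$

*As $n\to\infty$, the lower bound in (1.2) holds.*

PROOF: The logarithm of the right-hand side of (4.9) is $2p+(t/p)\log(4p)+O(\log p)$. For the first assertion take $p=\lceil\frac12\sqrt{t\log t}\,\rceil$. For the second take

$$p=\Big\lfloor\frac{\log n}4\Big\rfloor,\qquad t=p\Big\lfloor\frac{\log n-2p-\log(2p)}{\log(4p)}\Big\rfloor .$$

In both cases $t\le4^p$ eventually. ∎

## §5. EXAMPLES

**Example 1** The classical case $n=6$, $t=3$ can be seen by hand. Let $G=ee^T-I$ have order 3, and let

$$A_0=\begin{bmatrix}G&I\\ I&\frac13G\end{bmatrix}.$$

The matrix $A_0+D$ has rank 3 exactly when its two diagonal blocks are inverse to each other. Write the first block as $B=ee^T+\mathrm{diag}(\delta_i)$. The off-diagonal entries of $B^{-1}$ are the numbers $-\delta_i/\det B$, and all must equal $\frac13$. So the $\delta_i$ have a common nonzero value $\delta$, and $\det B=\delta^2(\delta+3)$. This gives $\delta^2+3\delta+3=0$, which has no real root.

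**Example 2** Let $n=18$ and

$$(A_0)_{ik}=\frac1{i+k}+\frac{\epsilon_1}{i^2+k^2}+\frac{\epsilon_2}{i^4+k^4},$$

where first $\epsilon_1>0$ and then $\epsilon_2>0$ are taken sufficiently small. The successive bounds given by (3.6) are 9, 5 and 4. Thus for no symmetric matrix near $A_0$ does a real diagonal produce an eigenvalue of multiplicity 5, although there are 18 parameters and only 15 equations.

**Example 3** The table compares the count (1.1) with the number of parameters which is necessary by Theorem 3.1, and the number which is sufficient by Lemma 4.1, for real solvability for almost all $A_0$.

| $t$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $t(t+1)/2$ | 3 | 6 | 10 | 15 | 21 | 28 | 36 | 45 | 66 |
| necessary, $N(t)$ | 3 | 7 | 11 | 19 | 27 | 35 | 43 | 59 | 91 |
| sufficient, $2^t-1$ | 3 | 7 | 15 | 31 | 63 | 127 | 255 | 511 | 2047 |

In particular, $\tau(n)=2$ for $3\le n\le6$, $\tau(n)=3$ for $7\le n\le10$, and $\tau(n)=4$ for $15\le n\le18$. Since $N(t)\ge(t+1)(t+2)/2$ for $t\ge9$, we have $\tau(n)<L(n)$ for every $n\ge45$.

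Theorem 4.2 improves on the last row only for large $t$. For $t=1000$, the choice $p=50$ shows that $n\ge2^{260}$ is sufficient.
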